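# On the Price of Composition in Semi-Supervised Estimation of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probability mass function (pmf) can be estimated from $m$ labeled and $n$ unlabeled samples by applying a univariate minimax estimator to each conditional distribution. For fixed alphabets and $m=o(n)$, this composition is known to be first-order optimal under $l_p^p$ loss. We show how far this can be improved when $1\le p<2$ and the label alphabet is fixed. If the number $k_x$ of input symbols is proportional to $m$, the composition loses a constant factor even though $m=o(n)$. If $2\le k_x=o(m)$, the two auxiliary minimax risks on which the optimality proof rests differ by $(c+o(1))k_x^{3/2}m^{-p-1/2}$, where $c>0$ is given by the Hurwitz zeta function. For binary labels, the excess risk of the conditional composition has exactly this order.

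## I. Introduction

Minimax estimation of a pmf is well understood to first order. The $l_2^2$ problem has an exact solution [3], [4]. The leading $l_1$ term is known for fixed alphabets [5], and large alphabets are treated in [6].

Erol, Sula and Zheng [1] considered pairs $(X,Y)$ where most samples lack the label $Y$. Their composition estimator takes the marginal of $X$ from all the samples and runs a univariate minimax estimator on the labels of each symbol $x$. They proved first-order optimality for $p\ge2$ and $m=o(n)$, and Erol and Zheng [2] extended this to $1\le p\le2$. Both proofs pass to a game in which nature chooses the conditional distribution after seeing the inputs. Both fix the alphabets, and bound the value of this advantage only by $o(m^{-p/2})$.

We find the sharp asymptotics of this advantage for $1\le p<2$ and $2\le k_x=o(m)$. For binary labels, we show that the composition loses a fixed fraction of it against an ordinary adversary. We also show that first-order optimality fails when $k_x\asymp m$.

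The closest earlier lower bound is that of He [7]: under squared loss, the fixed-sample minimax estimator is not minimax for a random sample size. Adversarial sample sizes are studied in [8]. Periodic lattice terms in the $l_1$ risk of the *empirical* distribution are computed in [9], [10], whereas we need their effect on minimax risks. Our tools include a summation formula that goes back to Navot [11], and the matching of a prior with an equalizing estimator, as in second-order minimax theory [12].

## II. Preliminaries & Notation

Fix $1\le p<2$ and $k=|\mathcal Y|\ge2$. The size $k_x=|\mathcal X|$ may depend on $m$, and $\lambda\triangleq m/k_x$. Write $\ell(w)=\|w\|_p^p$. Let $u$ be the uniform pmf in the simplex $\Delta_{\mathcal Y}$, and let $e_y$ be the vertices. The loss between two pmfs is at most $2$.

Let $L^m$ and $U^n$ be the labeled and unlabeled samples. The three problems of [1] are
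$$R_{m,n}\triangleq\min_{\hat q_{XY}}\max_{p_{XY}}\mathbb E\,\ell\big(p_{XY}-\hat q_{XY}(U^n,L^m)\big),$$
$$R_m\triangleq\min_{\hat q_{Y|X}}\max_{p_{XY}}\mathbb E\,\ell\big(p_{XY}-p_X\hat q_{Y|X}(L^m)\big),$$
$$\bar R_m\triangleq\min_{\hat q_{Y|X}}\max_{p_X}\mathbb E_{L_X^m}\max_{p_{Y|X}}\mathbb E_{L_Y^m}\,\ell\big(p_{XY}-p_X\hat q_{Y|X}(L^m)\big).$$

A *rule* $\delta$ is a sequence of estimators $\delta_N:\mathcal Y^N\to\Delta_{\mathcal Y}$, $N\ge0$, with risks $\mathcal R_N(\theta)=\mathbb E_\theta\,\ell(\delta_N-\theta)$. The univariate minimax risk is $r_N\asymp(N+1)^{-p/2}$, and the maximum likelihood (ML) rule attains this rate [1]. A rule is *minimax* if it attains $r_N$ for every $N$. It is *consistent* if $\mathcal R_N(\theta)\to0$ for every $\theta$.

The *conditional composition* applies $\delta$ to the $N_x\sim\mathrm{Bin}(m,p_X(x))$ labels of each $x$. The *joint composition* multiplies the result by the empirical marginal. Let $A_m(\delta)$ and $A_{m,n}(\delta)$ be their worst-case risks in the problems $R_m$ and $R_{m,n}$. Then
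$$A_m(\delta)=\max_{p_X}\sum_xp_X(x)^p\max_\theta\mathbb E\,\mathcal R_{N_x}(\theta),\qquad \bar R_m=\max_{p_X}\sum_xp_X(x)^p\,\mathbb E\,r_{N_x},\tag1$$
where the second identity is from [1, proof of Theorem 1]. Hence $R_m\le A_m(\delta)\le\bar R_m$ for a minimax rule.

By Hölder's inequality, the empirical marginal of at least $n$ samples satisfies
$$\mathbb E\,\ell(\hat p_X-p_X)\le\min\{2n^{1-p},\ k_x^{1-p/2}n^{-p/2}\}.\tag2$$
By Minkowski's inequality, replacing $p_X\hat q_{Y|X}$ with $\hat p_X\hat q_{Y|X}$ changes the $p$th root of the risk by at most the $p$th root of (2).

Our constants come from the even, $1$-periodic function
$$Z(b)\triangleq-\frac{4\,\Gamma(p+1)\sin(\pi p/2)}{(2\pi)^{p+1}}\sum_{j\ge1}\frac{\cos2\pi jb}{j^{p+1}}.$$
By Hurwitz's formula, $Z(b)=\zeta(-p,b)+\zeta(-p,1-b)$ on $(0,1)$. For $p=1$ this is $b(1-b)-1/6$. Let $H=\{z\in\mathbb R^k:\sum_yz_y=0\}$ and
$$F(b)\triangleq\sum_yZ(b_y),\qquad\Omega\triangleq\max_{b\in H}F(b),\qquad c_*\triangleq\frac{k}{\sqrt{2\pi(k-1)}}.$$

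For a sample size $N$, put $\epsilon=N^{-1/4}$, $h=N^{-1/2}$ and $M=\log^2N$. Put $\nu=h$ if $k=2$, and $\nu=\epsilon$ otherwise. The notation $\tilde O$ hides powers of $\log N$, and *negligible* means $O(N^{-j})$ for every $j$. The *window* of $\mu$ is $\{N:|N-\mu|\le\sqrt\mu\log\mu\}$. A binomial variable of mean $\mu$ leaves it with negligible probability.

## III. Results

### A. Main Theorems

Throughout, $1\le p<2$, $k$ is fixed, $m\to\infty$, and the rule $\delta$ does not depend on $m$.

**Theorem 1.** Let $m=o(n)$ and $m=O(k_x)$. If $p=1$, assume also $k_x=O(m)$.

(a) Every minimax rule satisfies $\liminf A_{m,n}(\delta)/R_{m,n}>1$.

(b) There is $\lambda_0=\lambda_0(p,k)$ such that, if in addition $m/k_x\ge\lambda_0$, the same holds for every consistent rule.

Part (b) covers the ML rule and every first-order optimal rule. The restriction $p<2$ is needed. Indeed, for $p=2$ we have $r_N=(1-1/k)/(\sqrt N+1)^2$ [4], so (1) gives $\bar R_m\le(1-1/k)/m$. A point-mass marginal gives $R_{m,n}\ge r_m$. Thus, for $p=2$ and $m=o(n)$, the minimax rule has $A_{m,n}\sim R_{m,n}$ for arbitrary $k_x$.

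**Theorem 2.** Let $2\le k_x=o(m)$. Then
$$\bar R_m-R_m=(1+o(1))\,G_m,\qquad G_m\triangleq c_*\,\Omega\;k_x^{3/2}\,m^{-p-1/2}.$$
The constant $\Omega$ is positive. For even $k$ it equals $2k(1-2^{-p})|\zeta(-p)|$. For $p=1$ it equals $k/12$ if $k$ is even, and $k/12-1/(4k)$ if $k$ is odd.

**Theorem 3.** Let $k=2$ and $2\le k_x=o(m)$. Every minimax rule satisfies
$$(2^{-p-1}-o(1))\,G_m\le A_m(\delta)-R_m\le(1+o(1))\,G_m.$$
If $m\lambda^{p+1}=o(n)$, the lower bound also holds for $A_{m,n}(\delta)-R_{m,n}$.

For example, binary labels and $l_1$ loss give $G_m=(k_x/m)^{3/2}/(3\sqrt{2\pi})$. Asymptotically, the composition loses at least a quarter of this amount.

### B. Sketch of the Proof

When $k_x\asymp m$, each symbol has a roughly Poisson number of labels. For $p<2$, the risk in this problem cannot be maximal at an interior value of the estimator. The least favorable prior therefore has gaps in its support, and this makes its Bayes rules inconsistent unless it sits on the vertices. Theorem 1 follows.

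Near $u$, the risk of a good estimator is a smooth function plus an oscillation $c_*N^{-p-1/2}F(\cdot)$ with period about $1/N$ in $\theta$. If nature knows $N$, it can put its prior on the peaks. For random $N$ the oscillation averages out, except in thin slabs around $\theta_y=1/k$, where the estimator can be corrected at little cost. This gives Theorem 2. An exactly minimax rule cannot make that correction, which gives Theorem 3.

## IV. Proofs for Theorems

### A. Proof for Theorem 1

For $N\sim\mathrm{Poi}(\mu)$, define $\rho_\delta(\mu)=\max_\theta\mathbb E\,\mathcal R_N(\theta)$ and $\rho=\min_\delta\rho_\delta$. Both are $2$-Lipschitz. For Poisson or binomial $N$ of mean $\mu$, we have $\mathbb E(N+1)^{-1}\le1/\mu$, so the ML rule has risk at most $C\mu^{-p/2}$. The least favorable prior for $\lfloor2\mu\rfloor$ samples gives $\rho(\mu)\ge r_{\lfloor2\mu\rfloor}/2$. Thus
$$c(1+\mu)^{-p/2}\le\rho(\mu)\le\min\{2,C\mu^{-p/2}\}.\tag3$$
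Put $\mu_x=mp_X(x)$ and
$$V_m\triangleq\max_{p_X}\sum_xp_X(x)\,\mu_x^{p-1}\rho(\mu_x).\tag4$$
By (3), $V_m$ is bounded. The uniform distribution on $\min(k_x,m)$ symbols shows that it is bounded away from zero.

We first bound $R_{m,n}$ from above. Fix $K$ and let $\hat\mu_x=m\hat p_X(x;U^n)$, which has variance at most $\mu_xm/n$. If $\hat\mu_x\le K$, apply a rule attaining $\rho(\hat\mu_x)$ to the labels of $x$. Otherwise apply the ML rule. We multiply the risk of this conditional estimate by $\mu_x^{p-1}$ and bound it as follows.

- The event $\hat\mu_x>K$ contributes at most $C\mu_x^{p/2-1}\min(1,\mu_x/K)\le CK^{p/2-1}$.
- If $\mu_x>2K$, the event $\hat\mu_x\le K$ has probability at most $4m/(n\mu_x)$ and contributes $o(1)$.
- If $\mu_x\le2K$, that event contributes at most $\mu_x^{p-1}\rho(\mu_x)+o(1)$. This is because $N_x$ is within $\mu_x^2/m+|\hat\mu_x-\mu_x|$ of $\mathrm{Poi}(\hat\mu_x)$ in total variation.

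These bounds are uniform in $p_{XY}$ and $x$. Our assumptions make (2) equal to $o(m^{1-p})$. Letting $K\to\infty$ gives
$$m^{p-1}R_{m,n}\le V_m+o(1).\tag5$$

Now let $p_X$ attain (4), and fix a compact interval $I\subset(0,\infty)$. In (1), use Poisson approximation for the symbols with $\mu_x\le K$, drop the others, and let $K\to\infty$. With (2) and (3), this gives
$$m^{p-1}A_{m,n}(\delta)\ge V_m+\sum_{\mu_x\in I}p_X(x)\mu_x^{p-1}\big(\rho_\delta-\rho\big)(\mu_x)-o(1).\tag6$$
It suffices to find $I$ on which $\rho_\delta>\rho$ and whose symbols contribute a fixed positive fraction of $V_m$. By continuity, the sum in (6) is then bounded away from zero.

Take $I=[a,a']$. Symbols with $\mu_x>a'$ contribute at most $C(a')^{p/2-1}$ to (4). Symbols with $\mu_x<a$ contribute at most $2\min(a^{p-1},a^p/\lambda)$.

For (a), Lemma 1 gives $\rho_\delta>\rho$ on $(0,\infty)$, so we take $a$ small and $a'$ large. For (b), use (3) to fix $a$ such that $\rho(\mu)>2e^{-\mu}$ for $\mu\ge a$. Lemma 1 then applies on $I$. The uniform marginal gives $V_m\ge c\lambda^{p/2-1}$, which exceeds $4a^p/\lambda$ once $\lambda_0$ is large. Taking $a'$ large completes the proof. ∎

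### B. Proof for Theorem 2

Lemma 2 defines a sequence $S_N=c_0+\sum_{j=2}^7c_jN^{-j/4}$ with $c_0>0$. Lemma 3 with $\omega=0$ and Lemma 4(a) give
$$N^{p/2}r_N=S_N+h^{p+1}\big(c_*\Omega+\tilde O(\nu)\big).\tag7$$
Let $N\sim\mathrm{Bin}(m,\mu/m)$ with $\mu\to\infty$. Taylor expansion, with relative error $O(\mu^{-3/2})$, gives
$$\mu^p\,\mathbb E[N^{-p/2}S_N;N\ge1]=\Phi(\mu)+o(\mu^{-1/2}),$$
$$\Phi(\mu)\triangleq\mu^{p/2}\Big(S_\mu+c_0\frac{p(p+2)}8\Big(\frac1\mu-\frac1m\Big)\Big).$$
We claim that
$$\frac{m^p}{k_x}\bar R_m=\Phi(\lambda)+\frac{c_*\Omega+o(1)}{\sqrt\lambda},\qquad\frac{m^p}{k_x}R_m=\Phi(\lambda)+\frac{o(1)}{\sqrt\lambda}.\tag8$$

For the lower bounds, take $p_X$ uniform. The first follows from (1) and (7). For the second, draw the conditional distributions independently from the prior $\pi_\lambda$ of Lemma 4(b). Given $L_X^m$, the Bayes problem separates over $x$, and that lemma bounds each term.

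For the upper bounds, we treat two cases together. In the first, $e(\mu)=\mu^p\mathbb E\,r_N$ and $c=c_*\Omega$. In the second, $e(\mu)=\mu^p\max_\theta\mathbb E\,\mathcal R_N(\theta)$ for the rule of Lemma 5, and $c=\eta$. Let $\tau$ be the tangent line at $\lambda$ to $\Phi(\mu)+c\mu^{-1/2}$, and write $\mu=a\lambda$.

After division by $\lambda^{p/2}$, this function converges in $C^2$ to $c_0a^{p/2}$ on $[1/2,3/2]$. It is therefore concave there. Also $\mu\le3m/4$ on this interval, because $k_x\ge2$. Hence $e\le\tau+o(\lambda^{-1/2})$ for $|a-1|\le1/2$.

For $|a-1|>1/2$, the first-order risk bounds and the strict concavity of $a^{p/2}$ give, for some $c'>0$,
$$e(\mu)\le c_0\mu^{p/2}+o(\lambda^{p/2})(1+a),\qquad\tau(\mu)\ge c_0\mu^{p/2}+c'\lambda^{p/2}(1+a).$$
Thus $e\le\tau+o(\lambda^{-1/2})$ on all of $[0,m]$. Since $\sum_x\tau(mp_X(x))=k_x\tau(\lambda)$ and $\eta$ is arbitrary, (8) follows.

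Subtracting the two expressions in (8) gives the gap. The values of $\Omega$ are in Lemma 6. ∎

### C. Proof for Theorem 3

The upper bound follows from $A_m(\delta)\le\bar R_m$ and Theorem 2. For the lower bound, we compare the risk on a grid independent of $N$ with the risk on the atoms of the prior in Lemma 4(a).

Identify vectors with their first coordinates. Averaging $\delta_N$ given the count $T$ does not increase its risk at any point, so we may assume $\delta_N=\delta_N(T)$. Take $N$ in the window of $\lambda$, and put
$$\xi=\sqrt N(\theta-\tfrac12),\qquad d_T=\sqrt N(\delta_N(T)-\tfrac12),\qquad z_T=h(T-\tfrac N2).$$
With $P_\xi$ the binomial law, the normalized risk is
$$\tilde R(\xi)=N^{p/2}\mathcal R_N(\theta)=2\sum_TP_\xi(T)|\xi-d_T|^p.$$

Fix a smooth probability density $f$ supported in $[-\eta,\eta]$, where $\eta<1/4$. Set $f_N(\xi)=\sqrt{\lambda/N}\,f(\xi\sqrt{\lambda/N})$. We define two weighted sums of $\tilde R$.

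- $\Sigma_0$ runs over the atoms of the prior in Lemma 4(a). These are $\xi=\Xi(y)\triangleq y+\epsilon V(\epsilon y)$ with $y\in h(\mathbb Z+\frac12-\frac N2)$. The weights are $h\,\Xi'(y)f_N(\xi)$. Since $V(0)=0$, we have $\Xi(y)=y+O(h|y|)$ and $\Xi'=1+O(h)$ for bounded $y$.
- $\Sigma_1$ runs over $\theta\in\frac12+\frac1{2\lambda}(\mathbb Z+\frac12)$. The weights are $h_1f_N(\xi)$, where $h_1=\sqrt N/(2\lambda)\sim h/2$. Neither these values of $\theta$ nor their weights depend on $N$.

By Poisson summation, each set of weights sums to $1+O(h^4)$.

The function $N^{p/2}r_N-\tilde R$ is nonnegative. By (7) and Lemma 4(a), its prior mean is $\tilde O(h^{p+2})$. Each atom with $|\xi|\le\eta$ has prior mass of order $\epsilon h$. Hence
$$\Sigma_0\ge N^{p/2}r_N-\tilde O(h^{p+2}/\epsilon)=N^{p/2}r_N-o(h^{p+1}).\tag9$$

For each $T$ with $|d_T|\le1$, apply Lemma 7 on both grids, using the variable $y$ for $\Sigma_0$. For the other $T$ the summand is smooth, and ordinary Poisson summation applies. The two integrals agree. The errors sum to $O(h^{p+2})$, because
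$$\sum_T(1+|d_T|^p)\max_{j\le4,\,|\xi|\le1/2}|\partial_\xi^jP_\xi(T)|\le C\sum_T(1+|d_T|^p)\big(P_1(T)+P_{-1}(T)\big)=O(1).$$
Here we used $\partial_\xi\log P_\xi=(z_T-\xi)/(\theta(1-\theta))$ and the boundedness of $\tilde R(\pm1)$.

Put $b_T=N\delta_N(T)$ and $\eta_N=\eta(1+|N-\lambda|/\sqrt\lambda)$. For $|d_T|\le\eta$, the offsets of $d_T$ from the two grids are $\frac12+b_T+O(\eta)$ and $\frac12+2b_T+O(\eta_N)$, modulo $1$. Therefore
$$\frac{\Sigma_1-\Sigma_0}{h^{p+1}}=2\sum_Tf_N(d_T)P_{d_T}(T)\Big[2^{-p-1}Z(\tfrac12+2b_T)-Z(\tfrac12+b_T)+O(\eta_N)\Big]+o(1).\tag{10}$$

By (7), $\delta$ attains the local asymptotic minimax bound at $\theta=1/2$. Theorem 4 in the appendix then gives $d_T-z_T\to0$ in $P_0$-probability. For fixed $K$, it follows that $d_T=z_T+o(1)$ for all but $o(\sqrt N)$ counts with $|z_T|\le K$. The sum of $\sup_{|\xi|\le\eta}P_\xi(T)$ over $|z_T|>K$ is small for large $K$. The local limit theorem now gives $\sum_Tf_N(d_T)P_{d_T}(T)\to c_*$.

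Combining this with (9), (10) and Lemma 6(c), and using $\Omega=2Z(1/2)$, we obtain
$$\Sigma_1\ge N^{p/2}r_N-\big(1-2^{-p-1}+O(\eta_N)+o(1)\big)c_*\Omega\,h^{p+1}.$$
Multiply by $N^{-p/2}$ and average over $N\sim\mathrm{Bin}(m,1/k_x)$. The weights in $\Sigma_1$ do not depend on $N$, so some grid point $\theta$ satisfies
$$\mathbb E\,\mathcal R_N(\theta)\ge\mathbb E\,r_N-\big(1-2^{-p-1}+O(\eta)+o(1)\big)c_*\Omega\,\lambda^{-p-1/2}.$$
Take $p_X$ uniform and every conditional distribution equal to this $\theta$. By (7) and (8), $k_x^{1-p}\,\mathbb E\,r_N=R_m+(1+o(1))G_m$. Letting $\eta\to0$ proves the lower bound.

Finally, $R_m\asymp k_x^{1-p/2}m^{-p/2}$ and $G_m/R_m\asymp\lambda^{-(p+1)/2}$. By (2), estimating the marginal changes the risks by $O(R_m\sqrt{m/n})$. This is $o(G_m)$ when $m\lambda^{p+1}=o(n)$. In that case $A_{m,n}\ge A_m-o(G_m)$ and $R_{m,n}\le R_m+o(G_m)$. ∎

## V. Supplementary Results

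**Lemma 1.** Let $\mu>0$ and let $\delta$ be consistent. If $\delta_1$ is minimax, or if $\rho(\mu)>2e^{-\mu}$, then $\rho_\delta(\mu)>\rho(\mu)$.

*Proof.* Suppose $\rho_\delta(\mu)=\rho(\mu)$, and write $A(\theta)=\mathbb E\,\mathcal R_N(\theta)$. Compactness, convexity and the minimax theorem give a least favorable prior $\pi$, which we may take permutation invariant. Then $A=\rho(\mu)$ on the support of $\pi$. Moreover, $\delta$ minimizes the posterior loss at every sample of positive marginal probability.

We show that $\pi$ is carried by the vertices. If it is not, choose a maximal $S\subseteq\mathcal Y$, with $|S|\ge2$, such that $\pi$ charges the relative interior $\Delta_S^\circ$ of the corresponding face. Let $\Sigma$ be the closed support of the restriction of $\pi$ to $\Delta_S^\circ$.

By consistency, some sample from $S$ produces an estimate with a coordinate $y\in S$ in $(0,1)$. Choose $\theta^0\in\Delta_S^\circ$ with the same $y$th coordinate, and put $e=e_y-e_{y'}$ for another $y'\in S$. Along $e$, the first two derivatives of the law of $N$ samples have $l_1$ norms at most $2N$ and $4N^2$. Every loss term is bounded, Lipschitz and convex, and the chosen term has second difference at least $2|t|^p$. Hence
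$$A(\theta^0+te)+A(\theta^0-te)-2A(\theta^0)\ge c|t|^p-Ct^2>0$$
for small $t\ne0$. So $\theta^0$ does not maximize $A$, and $\theta^0\notin\Sigma$.

Let $\theta^1$ maximize $\sum_{y\in S}\theta_y^0\log\theta_y$ on $\Sigma$. It lies in $\Delta_S^\circ$. Put $\bar\theta=(\theta^0+\theta^1)/2$. By Gibbs' inequality, $\theta^1$ is the unique maximizer on $\Sigma$ of $\psi(\theta)=\sum_{y\in S}\bar\theta_y\log\theta_y$.

Under $\bar\theta$, every symbol of $S$ eventually appears. By maximality of $S$, the posterior is then carried by $\Sigma$. The normalized log-likelihood is $(1+o(1))\psi$ uniformly, almost surely. As in [13], the posterior concentrates at $\theta^1$. Thus $\delta_N\to\theta^1\ne\bar\theta$, contradicting consistency.

So $\pi$ is uniform on the vertices. This forces $\rho(\mu)\le2e^{-\mu}$ and $\delta_1(y)=e_y$. The latter estimator has risk $\ell(e_1-u)$ at $u$. On the other hand, $(1-a)u+ae_Y$ has risk at most
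$$(1-a)\ell(u-\theta)+a\,\mathbb E_\theta\,\ell(e_Y-\theta).$$
For small $a>0$, the maximum of this bound is below $\ell(e_1-u)$. Indeed, the first loss attains that value only at the vertices, where the second vanishes. So $\delta_1$ is not minimax, and both hypotheses fail. ∎

**Local coordinates.** For the remaining lemmas, normalize Lebesgue measure on $H$ so that $\Lambda=H\cap\mathbb Z^k$ has covolume one. Let $\phi(z)\propto e^{-k|z|^2/2}$ be the Gaussian density on $H$. Each coordinate has density $c_*$ at zero.

The Hessian of $a\mapsto\int\ell(z+a)\phi(z)\,dz$ at zero is $B\,\mathrm{Id}$ for some $B>0$. For $p=1$, $B=2c_*$. The function
$$J(\theta)=\mathbb E|\mathcal N(0,1)|^p\sum_y\big(\theta_y(1-\theta_y)\big)^{p/2}$$
is symmetric and strongly concave. Hence $J(u+t)=c_0-\gamma|t|^2+O(|t|^3)$ with $\gamma>0$. Put $\beta=\sqrt{2\gamma/B}$.

Call a smooth function *tame* if it and each of its derivatives are uniformly $\tilde O(1)$. Write the count vector as $T=N(u+\epsilon t)$ and the parameter as $\theta=u+\epsilon s$. A tame field $v:H\to H$ defines the estimate
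$$u+\epsilon D(t),\qquad D(t)=t+hv(t).$$
For large $N$, $D$ is a diffeomorphism. Put $t'=D^{-1}(s)$ and $T'=N(u+\epsilon t')$. Thus $T'$ is the fractional count at which the estimate would equal $\theta$. With $z=(t-s)/\epsilon$ and $\xi=h(T-T')$, the error multiplied by $\sqrt N$ is
$$w=z+\epsilon v(s+\epsilon z)=\xi+\epsilon\big(v(t)-v(t-\epsilon\xi)\big).\tag{11}$$

For $|s|,|z|\le2M$, Stirling's series gives
$$P_\theta(T)=h^{k-1}\big(f_s(z)+\tilde O(\epsilon^8)\phi(z)\big),\qquad f_s(z)=\phi(z)\Big(1+\sum_{j=1}^7\epsilon^jP_j(s,z)\Big),$$
with fixed polynomials $P_j$. Through order $\epsilon^2$, $f_s$ is the centered Gaussian density with covariance $\operatorname{diag}\theta-\theta\theta^\top$, plus $\epsilon^2$ times an odd function. In particular, $P_1$ is even in $z$, and it vanishes when $k=2$.

Define the smooth risk $I(s)=\int\ell(w)f_s(z)\,dz$. Values $|z|>M$ contribute negligibly. Lemma 8 therefore gives, for $|s|\le2M$,
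$$N^{p/2}\mathcal R_N(\theta)=I(s)+O(h^{p+1}).\tag{12}$$
If $v'=-\beta\,\mathrm{Id}+\tilde O(\epsilon)$ within distance $\epsilon M$ of $s$, it gives more precisely
$$N^{p/2}\mathcal R_N(\theta)=I(s)+h^{p+1}\big(c_*F(T')+\tilde O(\nu)\big).\tag{13}$$
Since the coordinates of $T'$ have an integer sum, $F(T')\le\Omega$.

Now give $t'$ a prior weight $e^{\Psi(t')}$, with $\Psi$ tame on $|t'|\le2M$. The unnormalized posterior weight is $e^{\Psi(t')-\Psi(t)}f_s(z)$, where
$$t'=t-\epsilon\xi,\qquad s=t'+\epsilon^2v(t'),\qquad z=\xi-\epsilon v(t').$$
Let $g_t(\xi)$ be its Taylor polynomial of degree seven in $\epsilon$, with $v$ and $\Psi$ held fixed. It begins
$$g_t(\xi)=\phi(\xi)\big(1+\epsilon[P_1(t,\xi)+\xi\cdot(kv-\nabla\Psi)(t)]+\cdots\big).\tag{14}$$
Define the smooth posterior loss $Q_t(a)=\int\ell(w+a)g_t(\xi)\,d\xi$.

In $I$ and $Q_t$, take $w$ as the integration variable. The factor multiplying the loss is then smooth in $\epsilon$ and has Gaussian decay. Taylor expansion and the evenness of $\ell$ give
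$$I(s)=c_0+\epsilon^2\Big(-\gamma|s|^2+\frac B2|v|^2+\frac Bk\operatorname{div}v\Big)+\sum_{j=3}^7\epsilon^jI_j+\tilde O(\epsilon^8),\tag{15}$$
$$\nabla Q_t(0)=\epsilon B\Big(v-\frac{\nabla\Psi}k\Big)+\sum_{j=2}^7\epsilon^jK_j+\tilde O(\epsilon^8).\tag{16}$$
Each $I_j$ is a fixed polynomial in $s$, $v(s)$ and the derivatives of $v$ at $s$. Each $K_j$ is a fixed polynomial in $t$, $v(t)$ and the derivatives of $v$ and $\Psi$ at $t$.

Finally, put $\mathcal Dv=\frac Bk(\operatorname{div}v-k\beta\,s\cdot v)$. The operator $\mathcal D\nabla$ is an Ornstein–Uhlenbeck generator, so it is diagonal in Hermite polynomials. Its range on polynomials consists of all polynomials with mean zero under the Gaussian law $\pi_0\propto e^{-k\beta|s|^2/2}$.

**Lemma 2.** There are $V=\sum_{i=0}^5\epsilon^iv_i$ and $\Psi^{(N)}=\sum_{i=0}^5\epsilon^i\Psi_i$, with fixed polynomials $v_i,\Psi_i$, such that $v_0=-\beta t$, $\Psi_0=-k\beta|t|^2/2$, $V(0)=0$, and the following holds. For $v=V$ and $\Psi=\Psi^{(N)}$, the right sides of (15) and (16) are $S_N+\tilde O(\epsilon^8)$ and $\tilde O(\epsilon^7)$. Here $S_N=c_0+\sum_{j=2}^7c_j\epsilon^j$ does not depend on $s$.

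*Proof.* The given $v_0,\Psi_0$ cancel the term of order $\epsilon$ in (16) and make the term of order $\epsilon^2$ in (15) constant. Suppose all terms with index below $i$ have been chosen.

The coefficient of $\epsilon^{i+1}$ in (16) vanishes exactly when $v_i-\nabla\Psi_i/k$ equals a certain known polynomial. With this substitution, the coefficient of $\epsilon^{i+2}$ in (15) is $\mathcal D\nabla\Psi_i/k$ plus a known polynomial. A polynomial $\Psi_i$, unique up to a constant, makes it constant. By uniqueness the construction commutes with permutations of $\mathcal Y$, so $v_i(0)=0$. ∎

**Lemma 3.** For every polynomial field $\omega$, there is a rule such that, for large $N$,
$$N^{p/2}\mathcal R_N(\theta)\le S_N+h^{p+1}\big(c_*F(T')+\mathcal D\omega(s)+\tilde O(\epsilon)\big)\quad\text{if }\|s\|_\infty\le\tfrac74\log N,\tag{17}$$
$$N^{p/2}\mathcal R_N(\theta)\le S_N\quad\text{if }\|s\|_\infty\ge\tfrac53\log N.\tag{18}$$
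For $\omega=0$, the term $\tilde O(\epsilon)$ may be replaced by $\tilde O(\nu)$.

*Proof.* Use the field
$$v=\chi\,(V+\epsilon^{2p}\omega),\qquad\chi(t)=\Big(1+N^{-2}\sum_y\cosh t_y\Big)^{-1}.$$
If the estimate leaves the simplex, return $T/N$ instead. This happens only for $|t|\ge c/\epsilon$, where $v$ is negligible. Put $\kappa=1-\chi$. Every derivative of $\chi$ of positive order is $O(\chi\kappa)$, so $v$ is tame.

For $|s|\le2M$, inserting $\chi$ changes each $I_j$ by $\tilde O(\kappa)$. Thus (15) and Lemma 2 give
$$I(s)=S_N+h^{p+1}\big(\mathcal D\omega(s)+\tilde O(\epsilon)\big)-h\kappa\big(\gamma(1+\chi)|s|^2+O(1+|s|)\big)+\tilde O(\epsilon^8).$$
The second term is absent if $\omega=0$. The term containing $\kappa$ is $O(hN^{-2})$ for bounded $s$, and is at most $-h\kappa$ for large $s$.

In the range of (17), $\kappa=O(\epsilon)$ near $s$, so (13) applies and proves (17). In the range of (18) with $|s|\le2M$, we have $h\kappa\ge cN^{-5/6}$. This dominates the terms $\tilde O(h^{p+1})$, so (12) proves (18).

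For $|s|>2M$, the risk differs negligibly from that of the ML rule. Theorem 5 in the appendix bounds the normalized ML risk by $J(\theta)+Ch$. This is at most $c_0-chM^2+Ch$, which is below $S_N-h$ for large $N$. ∎

**Lemma 4.** Let $v$ be a tame field equal to $V$ on $|t|\le3M$, and let $b^*$ maximize $F$ on $H$.

(a) Give weights proportional to $e^{\Psi^{(N)}(t')}$ to the parameters with $|t'|\le M$ and $T'\in-b^*+\mathbb Z^k$. This prior has Bayes risk at least
$$N^{-p/2}\big(S_N+h^{p+1}(c_*\Omega-\tilde O(\nu))\big).$$

(b) Let $\pi_\mu$ be the law of $u+\mu^{-1/4}s$, where $s$ has density proportional to $e^{\Psi^{(\mu)}(s)}$ on $|s|\le\log^2\mu$. Uniformly for $N$ in the window of $\mu\to\infty$, its Bayes risk is at least $N^{-p/2}(S_N-o(h^{p+1}))$.

*Proof.* We compare every action with the estimate defined by $v$. Restrict the loss to the event $|t|\le M/2$, $|\xi|\le M$, whose complement has negligible probability.

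On this event, the joint law of $(T,\xi)$ has the form $\alpha_T\,(g_t(\xi)+\tilde O(\epsilon^8)\phi(\xi))$. The reference measure for $\xi$ is $h^{k-1}$ times counting measure on $h(b^*+\Lambda)$ in (a), and Lebesgue measure in (b). Since $g_t$ has mass $1+o(1)$, we have $\sum_T\alpha_T\le1+o(1)$.

An alternative action replaces $w$ by $w+hb$ for some $b\in H$. Let $E_T(b)$ be the resulting change in the restricted posterior loss, with the factor $\alpha_T$ removed. It is convex, and $E_T(0)=0$. Fix a large constant $K$.

(a) By (14), $g_t=\phi(1+\nu P)$ for a polynomial $P$ with coefficients $\tilde O(1)$. Hence $\nabla^2Q_t=B\,\mathrm{Id}+\tilde O(\nu)$ on $|a|\le Kh$. By (11), $w+hb$ vanishes at $\xi=-hb+\tilde O(h^2)$. Lemmas 2 and 8 give, for $|b|\le K$,
$$E_T(b)=h^2\big(\tfrac B2+\tilde O(\nu)\big)|b|^2+c_*h^{p+1}\big(F(b^*+b)-\Omega\big)+\tilde O(\nu h^{p+1}).$$
This is positive on $|b|=K$, so the global minimum lies inside that ball.

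By Lemma 6(b), $F(b^*+b)-\Omega\ge-C|b|^2$. For $p>1$, the first term of $E_T$ dominates this bound. For $p=1$, we have $C=1$ and $B/2=c_*$, so the two cancel up to $\tilde O(\nu h^2)$. In both cases $\min E_T\ge-\tilde O(\nu h^{p+1})$. Finally, $F(T')=\Omega$ at every atom, so (13) and Lemma 2 prove (a).

(b) The log-density of $t'$ is, up to a constant,
$$\Psi^{(\mu)}\big((\mu/N)^{1/4}D(t')\big)+\log\det D'(t').$$
It differs from $\Psi^{(N)}$ by $h$ times a tame function. By (16), $\nabla Q_t(0)=\tilde O(\epsilon^3)$. Hence, for $|b|\le K$,
$$E_T(b)\ge\tfrac B4h^2|b|^2-\tilde O(\epsilon^3)h|b|-\tilde O(\epsilon^8).$$
Convexity gives $\min E_T\ge-\tilde O(h^3)=-o(h^{p+1})$.

It remains to average (13). The density of $t'$ converges in $L^1$ to $\pi_0$, and $T'=Nu+N^{3/4}t'$. The Fourier series of $Z$ converges absolutely and has no constant term. By the Riemann–Lebesgue lemma, the prior mean of $F(T')$ tends to zero. ∎

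**Lemma 5.** For every $\eta>0$ there is a rule with $\max_\theta\mathcal R_N(\theta)\le(c_0+o(1))N^{-p/2}$ and the following property. For $N\sim\mathrm{Bin}(m,\mu/m)$, uniformly as $\mu\to\infty$ with $\mu\le3m/4$,
$$\max_\theta\mathbb E\,\mathcal R_N(\theta)\le\mathbb E[N^{-p/2}S_N;N\ge1]+(\eta+o(1))\mu^{-p-1/2}.$$

*Proof.* The Hermite polynomials satisfy $\sum_j\mathrm{He}_j(0)^2/j!=\infty$. So there is a polynomial $q$ with $q(0)^2>c_*\max Z$ and $\sum_y\mathbb E_{\pi_0}q(s_y)^2\le\eta$. Choose a polynomial field $\omega$ with
$$\mathcal D\omega(s)=\sum_y\big(\mathbb E_{\pi_0}q(s_y)^2-q(s_y)^2\big),$$
and use the rule of Lemma 3. The first claim is immediate.

For the second, restrict $N$ to the window of $\mu$. If $\mu^{1/4}\|\theta-u\|_\infty\ge1.7\log\mu$, then (18) holds throughout the window. Otherwise (17) does, and it suffices to show that, for each $y$,
$$\mathbb E\big[c_*Z(T'_y)-q(s_y)^2\big]\le o(1).$$

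Fix $a>0$ such that $q^2\ge c_*\max Z$ on $[-2a,2a]$. If $|\theta_y-1/k|\le a\mu^{-1/4}$, the integrand is nonpositive.

In the remaining case, write $T'=N\theta-\epsilon^{-1}v(s)+\tilde O(\epsilon)$. Across the window, $N$ varies by a relative amount $\tilde O(h)$, so $\epsilon^{-1}v(s)$ varies by $\tilde O(\epsilon)$. Hence $T'_y=N\theta_y+c+o(1)$, with $c$ independent of $N$. For each fixed integer $j\ne0$,
$$\big|\mathbb E\,e^{2\pi ijN\theta_y}\big|\le\exp\big(-2\mu(1-\mu/m)\sin^2(\pi j\theta_y)\big)\to0.$$
Indeed, $a\mu^{-1/4}\le|\theta_y-1/k|=o(1)$ keeps $j\theta_y$ at distance at least $a\mu^{-1/4}$ from the integers. The Fourier series of $Z$ now gives $\mathbb E\,Z(T'_y)\to0$ uniformly. ∎

## VI. Conclusion

For $1\le p<2$ and a fixed label alphabet, first-order optimality of the composition does not extend to input alphabets proportional to the number of labels. For $2\le k_x=o(m)$, nature gains $(1+o(1))G_m$ by seeing the inputs first. With binary labels, the conditional composition of minimax estimators loses asymptotically between $2^{-p-1}G_m$ and $G_m$. We have not determined the exact constant in that range, nor proved Theorem 3 for $k\ge3$.

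## References

[1] H. S. M. Erol, E. Sula and L. Zheng, "On semi-supervised estimation of distributions," *Proc. IEEE ISIT*, 2023. arXiv:2305.07955.

[2] H. S. M. Erol and L. Zheng, "On semi-supervised estimation of discrete distributions under f-divergences," arXiv:2405.09523, 2024.

[3] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, 1950.

[4] S. Trybuła, "Some problems of simultaneous minimax estimation," *Ann. Math. Statist.*, vol. 29, 1958.

[5] S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, "On learning distributions from their samples," *Proc. COLT*, 2015.

[6] Y. Han, J. Jiao and T. Weissman, "Minimax estimation of discrete distributions under $\ell_1$ loss," arXiv:1411.1467, 2014.

[7] K. He, "An ancillarity paradox in the estimation of multinomial probabilities," *J. Amer. Statist. Assoc.*, vol. 85, 1990.

[8] A. Kirichenko and P. Grünwald, "Minimax rates without the fixed sample size assumption," arXiv:2006.11170, 2020.

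[9] N. Elezović, "The mean absolute deviation of the classical discrete distributions: collapse identities, complete asymptotic expansions, and enveloping series," arXiv:2608.06232, 2026.

[10] N. Banić and N. Elezović, "Discrete total variation under the multinomial, Part 3: expectation under a general distribution," arXiv:2610.41255, 2026.

[11] I. Navot, "An extension of the Euler–Maclaurin summation formula to functions with a branch singularity," *J. Math. and Phys.*, vol. 40, 1961.

[12] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, 1980.

[13] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect," *Ann. Math. Statist.*, vol. 37, 1966.

[14] J. Hájek, "Local asymptotic minimax and admissibility in estimation," *Proc. Sixth Berkeley Symp.*, vol. 1, 1972.

[15] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

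## Appendix: Supplementary Lemmas

**Theorem 4** ([14], specialized to the binomial). Let $T\sim\mathrm{Bin}(N,\theta)$. Suppose that
$$\limsup_N\max_\theta\mathbb E_\theta\big|\sqrt N(\delta_N-\theta)\big|^p\le\mathbb E|\mathcal N(0,\tfrac14)|^p.$$
Then $\sqrt N(\delta_N-T/N)\to0$ in probability under $\theta=1/2$.

**Theorem 5** ([15]). For i.i.d. centered variables $X_i$ of variance one, the quadratic Wasserstein distance between $N^{-1/2}\sum_{i\le N}X_i$ and $\mathcal N(0,1)$ is at most $C(\mathbb EX_1^4/N)^{1/2}$.

In particular, for binomial $T$, the distance between $h(T-N\theta)$ and $\mathcal N(0,\theta(1-\theta))$ is at most $Ch$, uniformly in $\theta$.

**Lemma 6.** The function $Z$ is Lipschitz, and the following hold.

(a) $\Omega$ is positive and has the values stated in Theorem 2.

(b) If $b^*$ maximizes $F$ on $H$, then $F(b^*+b)\ge\Omega-C|b|^2$ for $b\in H$, with $C=1$ when $p=1$.

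(c) For all real $b$, $\;2^{-p-1}Z(\frac12+2b)-Z(\frac12+b)\ge-(1-2^{-p-1})Z(\frac12)$.

*Proof.* For $p>1$, the Fourier series shows that $Z\in C^1$ and $Z'(0)=Z'(1/2)=0$. On $(0,1)$,
$$Z^{(4)}(b)=p(p-1)(p-2)(p-3)\sum_{j\in\mathbb Z}|b+j|^{p-4}>0.$$
So $Z''$ is convex and symmetric, with its minimum at $1/2$. It follows that $Z'$ is concave, hence nonnegative, on $[0,1/2]$. It also follows that $Z(b)+Cb^2$ is convex on $\mathbb R$ for $C=-Z''(1/2)/2$. For $p=1$, the explicit formula gives the same monotonicity and convexity, with $C=1$.

(a) The function $F$ has mean zero on the torus $H/\Lambda$, and $F(0)<0$. Hence $\Omega>0$. For even $k$, all coordinates can equal $1/2$ modulo $1$, and $Z(1/2)=2(2^{-p}-1)\zeta(-p)$. For $p=1$, the fractional parts of the coordinates have an integer sum $j$. Concavity on $[0,1]$ gives $F\le kZ(j/k)$, with equality when they are equal. The best choice is $j=\lfloor k/2\rfloor$.

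(b) The convex function $F(b^*+b)+C|b|^2$ is at most $\Omega+C|b|^2$, with equality at zero. Its subgradient there must vanish, so it is at least $\Omega$.

(c) Put $E(b)=Z(\frac12)-Z(\frac12+b)\ge0$. On $(0,1/2]$,
$$\frac{E(b)}{b^2}=-\int_0^1(1-t)Z''(\tfrac12+tb)\,dt$$
is nonincreasing. Thus $E(2b)\le4E(b)$ for $0\le b\le1/4$. For $1/4\le b\le1/2$, we have $E(2b)\le E(1/2)\le4E(1/4)\le4E(b)$. Since $E$ is even and periodic and $2^{p+1}\ge4$, the claim follows. ∎

**Lemma 7** (cf. [11]). Let $\|g\|=\max_{j\le4}\sup_\xi(1+|\xi|)^4|g^{(j)}(\xi)|$. Uniformly in $b\in\mathbb R$ and $0<h\le1$,
$$h\sum_{\xi\in h(b+\mathbb Z)}|\xi|^pg(\xi)=\int|\xi|^pg(\xi)\,d\xi+h^{p+1}g(0)Z(b)+O(h^{p+2}\|g\|).$$

*Proof.* Subtract $(g(0)(1+|\xi|)+g'(0)\xi)e^{-|\xi|}$ from $g$. The remainder is $O(\xi^2)$ at zero and is $C^4$ on each side. Its product with $|\xi|^p$ has a third derivative of bounded variation, so its Fourier transform at frequency $\sigma$ is $O(\|g\|\sigma^{-4})$.

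For the subtracted terms, use $\int_0^\infty\xi^ae^{-(1+i\sigma)\xi}d\xi=\Gamma(a+1)(1+i\sigma)^{-a-1}$. The transform of $|\xi|^pg$ is therefore
$$-2\,\Gamma(p+1)\sin(\pi p/2)\,g(0)|\sigma|^{-p-1}+O(\|g\|\,|\sigma|^{-p-2}).$$
Poisson summation over $\sigma=2\pi j/h$ completes the proof. ∎

**Lemma 8.** Let $g=\phi(1+\nu P)$, where $P$ is a polynomial of bounded degree with coefficients $\tilde O(1)$. Let $W:H\to H$ be such that $(W-\mathrm{id})/\epsilon$ and $(W'-\mathrm{Id})/h$ are tame, and let $z_*$ be its zero. Then, uniformly in $b\in H$,
$$h^{k-1}\sum_{z\in z_*+h(b+\Lambda)}\ell(W(z))g(z)=\int\ell(W)g+O(h^{p+1}).$$
If also $W'=(1-\beta h)\mathrm{Id}+\tilde O(\epsilon^3)$ on $|z|\le M$, the last term equals $h^{p+1}(c_*F(b)+\tilde O(\nu))$.

*Proof.* We treat each term $|W_y|^p$ separately. As coordinates on $H$, use $z_y$ and a vector $z'$ of $k-2$ other entries. Then $\Lambda$ becomes $\mathbb Z^{k-1}$. For each $z'$, the function $W_y$ has a single zero $z_y=\tau(z')=\tilde O(\epsilon)$. Moreover, $W_y=(z_y-\tau)e(z)$ with $(e-1)/h$ tame.

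The function $(\xi,z')\mapsto(e^pg)(\tau(z')+\xi,z')$ has bounded Schwartz seminorms. Apply Lemma 7 in $\xi$ and sum over $z'$. The errors total $O(h^{p+2})$. The integral term is a Schwartz function of $z'$, so its Riemann sum equals its integral up to $O(h^4)$. What remains is
$$h^{p+1}\cdot h^{k-2}\sum_{z'}(e^pg)(\tau(z'),z')\,Z\Big(b_y+\frac{z_{*,y}-\tau(z')}h\Big),$$
which is $O(h^{p+1})$.

If $k=2$, there is no $z'$, so $\tau=z_{*,y}$, and the weight is $\phi(0)+\tilde O(h)=c_*+\tilde O(h)$. If $k\ge3$, the weights sum to $c_*+\tilde O(\epsilon)$. The additional hypothesis gives $W(z)=(1-\beta h)(z-z_*)+\tilde O(\epsilon^3)$ for $|z|\le M$. Hence $\tau(z')=z_{*,y}+\tilde O(\epsilon^3)$ outside a set of negligible weight. Since $Z$ is Lipschitz, the claim follows. ∎
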